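\documentclass[12pt,a4paper,reqno,oneside]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Looped Estimators and the Golden Ratio]{Strong Consistency of Looped Hitting Time Estimators and the Golden Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sande estimates the mean time $\E[\tau]$ for an ergodic process to hit a moving target by averaging over all starting points of a record, returning to the beginning of the record when the data run out. We ask how many moments of $\tau$ this looped estimator needs in order to converge almost surely.

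For independent data the answer is the golden ratio $\varphi$: the condition $\E[\tau^\varphi]<\infty$ suffices for every target, and no weaker moment condition does. This follows from a necessary and sufficient criterion. For a strongly mixing Gaussian process the critical exponent is $\max\{\varphi,1/(1-\rho^2)\}$, where $\rho$ is the maximal correlation between past and future. For exceedance times of a Gaussian process whose correlations are non-negative and tend to zero, it is $\varphi$, however long the memory.
\end{abstract}

\maketitle

\section{Introduction}

Return periods of environmental processes must often be estimated from a single record with seasons and trends. Sande \cite{Sande} observed that if the process is a time-dependent transformation of an ergodic process $V$, then its exceedance time is the first time $\tau$ at which $V_s$ lies in a moving set $\beta_s$. The mean of $\tau$ can then be estimated by starting a clock at each of the $T$ points of the record and averaging the waiting times. Clocks still running at the end of the record continue from its beginning. The same wrapping device is familiar from the circular bootstrap \cite{PR}.

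Almost sure convergence of this estimator is proved in \cite{Sande} when all the sets $\beta_s$ contain one fixed set whose hitting time has a finite second moment. This excludes targets that shrink away, are sometimes absent, or move between disjoint regions. It is natural to ask what is needed of $\tau$ itself. The ergodic theorem suggests one moment. On the other hand, the summands change with $T$, and averages drawn afresh for each $T$ need two \cite{HR,Erdos}.

We show that for independent data the answer is
$$\varphi=\frac{1+\sqrt5}{2}.$$
To see where this number comes from, suppose that $\PP(\tau\geq k)\approx k^{-r}$. The longest of the first $T$ waits has length about $K=T^{1/r}$. While the end of the record passes through this wait, the loop completes it in $K$ different ways. Most of these completions exceed $T$ with probability about $(K/T)^r=T^{1-r}$. The expected number of such accidents is $T^{1/r+1-r}$, which is small precisely when $r^2>r+1$.

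For dependent data there is a second obstruction, since the loop may join two pieces of path that would rarely be adjacent. For strongly mixing Gaussian processes we prove that this requires $1/(1-\rho^2)$ moments, where $\rho$ is the maximal correlation between past and future, and that there are no further obstructions. Our main tools here are the hypercontractive inequalities of Nelson and Borell \cite{Nelson,Borell,CDP}.

We know of no strong law for this estimator other than that of \cite{Sande}. Recent work on finitary codings \cite{BKP,CGT} treats sums of functionals with random windows, but there the summands do not change with the sample size. Series criteria for eventually always hitting shrinking targets, see e.g.\ \cite{HKKP}, follow one orbit from a fixed starting point, whereas we need to control all time shifts of the target at once.

Section \ref{sec:std} collects definitions and known inequalities, and Section \ref{sec:main} states our results. An explicit example is solved in Section \ref{sec:example}. In Section \ref{sec:models} we compute critical exponents for the discrete-time wind models of \cite{Sande}. The proofs of the main results are in Appendix \ref{sec:proofs}.

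\section{Standard Definitions and Inequalities}\label{sec:std}

Throughout, $V=\{V_t\}_{t\in\Z}$ is a stationary ergodic process in $\R^N$, and $\FF_a^b$ is the $\sigma$-algebra generated by $\{V_t\}_{a\leq t\leq b}$. We take $N=1$ whenever half-lines or Gaussian processes are involved. Gaussian processes have mean $0$ and variance $1$. The positive constants $c$ and $C$ may change from line to line, and $\min\emptyset=\inf\emptyset=\infty$.

\begin{defi}
A \emph{threshold} is a sequence $\{\beta_s\}_{s\geq0}$ of Borel sets. It is an \emph{exceedance threshold} if $\beta_s=(b_s,\infty)$ with $b_s\in(-\infty,\infty]$. We write
$$\tau_t=\min\{s\geq0:V_{t+s}\in\beta_s\},\qquad
\Lambda_k=\min\{s\geq0:V_s\in\beta_{k+s}\},$$
as well as $\tau=\tau_0$ and $q_k=\PP(\tau\geq k)$. The threshold is \emph{admissible} if $\Lambda_k<\infty$ almost surely for every $k$ with $q_k>0$.
\end{defi}

Thus $\Lambda_k$ is the remaining wait of a clock of age $k$ that is moved to the beginning of the record. Admissibility only asks that such a clock stops.

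\begin{defi}[\cite{Sande}]
The \emph{looped estimator} is $\widehat\EE_T=\frac1T\sum_{t=0}^{T-1}\widehat\tau_t(T)$, where
$$\widehat\tau_t(T)=\begin{cases}
\tau_t & \tau_t<T-t,\\
T-t+\Lambda_{T-t} & \tau_t\geq T-t,\ \Lambda_{T-t}<T,\\
\infty & \text{otherwise.}
\end{cases}$$
It is \emph{strongly consistent} if $\widehat\EE_T\to\E[\tau]$ almost surely.
\end{defi}

\begin{defi}
Let $\alpha(n)=\sup|\PP(A\cap B)-\PP(A)\PP(B)|$, where $A\in\FF_{-\infty}^0$ and $B\in\FF_n^\infty$. We call $V$ \emph{strongly mixing} if $\alpha(n)\to0$, and \emph{rapidly mixing} if $n^a\alpha(n)\to0$ for every $a$.

For Gaussian $V$, let $\rho_n$ be the supremum of the correlations between finite linear combinations of $\{V_t\}_{t\leq0}$ and of $\{V_t\}_{t\geq n}$. We put $\rho=\rho_1$.
\end{defi}

A Gaussian process is strongly mixing if and only if $\rho_n\to0$ \cite{KR}. It has $\rho<1$ if and only if it has a spectral density $e^{u+\widetilde v}$, where $u,v$ are real and bounded, $\|v\|_\infty<\pi/2$, and $\widetilde v$ is the conjugate function of $v$. This is the Helson--Szeg\H{o} theorem \cite{HS}.

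\begin{thm}[Nelson, Borell]
Let $X$ and $X'$ be jointly Gaussian families such that all correlations between a linear combination of $X$ and one of $X'$ are at most $\eta$. For $A\in\sigma(X)$ and $B\in\sigma(X')$ we have
\begin{align}
\PP(A\cap B)&\leq\big(\PP(A)\PP(B)\big)^{1/(1+\eta)},\label{eq:nelson}\\
\PP(A\cap B)&\geq\PP(A)^{1/a}\,\PP(B)^{1/b},\label{eq:borell}
\end{align}
the latter for all $a,b\in(0,1]$ with $(1-a)(1-b)\geq\eta^2$.
\end{thm}

For finite families this is \cite[Theorem 1]{CDP} applied to two indicators, and the general case follows by approximation. We also use the following classical facts.
\begin{itemize}
\item Slepian's lemma \cite{LT}: for a centred Gaussian vector with fixed variances, $\PP(X_i\leq b_i\text{ for all }i)$ is non-decreasing in the covariances.
\item Gaussian concentration \cite{LT}: a $1$-Lipschitz function $F$ of a standard Gaussian vector, with median $\mu$, satisfies $\PP(\pm(F-\mu)\geq u)\leq e^{-u^2/2}$ for $u>0$.
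\item L\'evy's Borel--Cantelli lemma \cite{Durrett}: if $\{\mathcal G_j\}$ is a filtration and $H_j\in\mathcal G_{j+1}$, then almost surely $H_j$ occurs infinitely often if and only if $\sum_j\PP(H_j\mid\mathcal G_j)=\infty$.
\end{itemize}

\section{Almost Sure Convergence of the Looped Estimator}\label{sec:main}

If the threshold is admissible and $\E[\tau]<\infty$, then $\widehat\EE_T\to\E[\tau]$ in probability (Lemma \ref{lem:seam}). The cost of almost sure convergence is measured by the following quantities.

\begin{defi}
The \emph{critical exponent} $r(V)$ is the infimum of all $r\geq1$ such that $\widehat\EE_T$ is strongly consistent for every admissible threshold with $\E[\tau^r]<\infty$. We define $r^+(V)\leq r(V)$ in the same way, using only exceedance thresholds.
\end{defi}

\subsection{Independent Case}

For i.i.d.\ data we have
\begin{equation}\label{eq:product}
q_k\,\PP(\Lambda_k\geq n)=q_{k+n},
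\end{equation}
so every threshold with $\E[\tau]<\infty$ is admissible. Convergence is decided by one random series. With $q_\infty=0$, define
$$\sigma_n=\min\{k\geq1:\Lambda_k\geq n\},\qquad W=\sum_{n=1}^\infty q_{\sigma_n}.$$

\begin{thm}\label{thm:criterion}
Let $V$ be i.i.d.\ and $\E[\tau]<\infty$. Then the events $\{\widehat\EE_T\to\E[\tau]\}$ and $\{W<\infty\}$ agree up to a null set.
\end{thm}

\begin{thm}\label{thm:golden}
Let $V$ be i.i.d.
\begin{enumerate}
\item[(a)] If $\E[\tau^\varphi]<\infty$, then $\widehat\EE_T$ is strongly consistent.
\item[(b)] Let $V_0$ have a continuous distribution function, and let $g\geq0$ be non-decreasing with $g(n)=o(n^\varphi)$. Then there is an exceedance threshold with $\E[\tau+g(\tau)]<\infty$ for which, almost surely, $\widehat\EE_T\not\to\E[\tau]$.
\end{enumerate}
\end{thm}

\subsection{Dependent Case}

Our first result for dependent data needs no mixing, only one inequality in the direction of \eqref{eq:product}.

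\begin{prop}\label{prop:positive}
Assume that, for some $\lambda\in(0,1]$ and all $k,n$,
\begin{equation}\label{eq:positive}
q_k\,\PP(\Lambda_k\geq n)\leq Cq_n^\lambda.
\end{equation}
If $\E[\tau^r]<\infty$ for some $r\geq 1$ with $\lambda r^2>r+1$, then $\widehat\EE_T$ is strongly consistent. If $\beta_{s+Y}\subseteq\beta_s$ for some $Y\geq1$ and all $s$, then $\lambda r>1$ suffices.
\end{prop}

The last statement covers seasons of period $Y$ combined with a falling trend. Under mixing, a much weaker lower bound on joint probabilities is enough. The reason is that \eqref{eq:product} then holds approximately for most $k$.

\begin{thm}\label{thm:upper}
Let $V$ be rapidly mixing, or Gaussian and strongly mixing. Assume that, for some $\kappa,\kappa'\geq1$,
\begin{equation}\label{eq:reverse}
\PP(A\cap B)\geq c\,\PP(A)^\kappa\,\PP(B)^{\kappa'},\qquad A\in\FF_{-\infty}^0,\ B\in\FF_1^\infty.
\end{equation}
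Then $r(V)\leq\max\{\varphi,\kappa\}$.
\end{thm}

Note that $\kappa'$ does not enter the conclusion. The matching lower bounds are as follows.

\begin{thm}\label{thm:lower}
Let $V$ be rapidly mixing with a continuous marginal distribution function, or Gaussian with correlations tending to zero. Then $r^+(V)\geq\varphi$. In the Gaussian case we also have $r(V)\geq1/(1-\rho^2)$.
\end{thm}

Together these give our main result for Gaussian processes.

\begin{thm}\label{thm:gauss}
Let $V$ be Gaussian with correlations tending to zero.
\begin{enumerate}
\item[(a)] If $V$ is strongly mixing, then
$$r(V)=\max\Big\{\varphi,\ \frac1{1-\rho^2}\Big\}.$$
\item[(b)] In general, $r(V)<\infty$ if and only if the Helson--Szeg\H{o} condition $\rho<1$ holds.
\item[(c)] If all correlations are non-negative, then $r^+(V)=\varphi$.
\end{enumerate}
\end{thm}

\begin{proof}
All lower bounds, including $r(V)=\infty$ for $\rho=1$, come from Theorem \ref{thm:lower}. If $\rho<1$, then \eqref{eq:borell} gives \eqref{eq:reverse} for every $\kappa>1/(1-\rho^2)$, which proves (a). Taking $a=b=1-\rho$ gives \eqref{eq:positive} with $\lambda=1-\rho$, which proves (b).

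For (c), compare $(V_0,\dots,V_{k+n-1})$ with the vector in which the first $k$ coordinates are made independent of the rest. Slepian's lemma gives $q_k\PP(\Lambda_k\geq n)\leq q_{k+n}\leq q_n$, so Proposition \ref{prop:positive} applies with $\lambda=1$.
\end{proof}

\begin{rem}
For dependent data we do not decide what happens exactly at the critical exponent. Nor do we determine $r(V)$ in case (b) when $\rho<1$ and strong mixing fails.
\end{rem}

\section{Analysis of a Synthetic Example}\label{sec:example}

The golden ratio already appears for a simple inspection schedule.

\begin{prop}
Let $V$ be i.i.d.\ and $w=\PP(V_0\leq b)<1/2$. Let $\beta_s=(b,\infty)$ for $s\in\{1,2,4,8,\dots\}$ and $\beta_s=\emptyset$ otherwise. Then $\E[\tau]=(1-w)/(1-2w)$. The probability that $\widehat\EE_T\to\E[\tau]$ is one if $w<2^{-\varphi}\approx0.326$, and zero otherwise.
\end{prop}

\begin{proof}
We have $\PP(\tau=2^i)=(1-w)w^i$. This gives the mean, and Theorem \ref{thm:golden}(a) applies when $w<2^{-\varphi}$.

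Let $w\geq2^{-\varphi}$. Fix $D\in\N$, and for large $i$ put $d=\lfloor i/\varphi\rfloor-D$ and $n=2^{i+d-1}$. The variables $\Lambda_k$ with $2^{i-1}<k\leq2^i$ depend on $V$ at the disjoint sets of times $\{2^l-k:l\geq i\}$, so they are independent. Each is at least $n$ if it passes its first $d$ inspections, which has probability $w^d\geq2^{D-i}$. With probability at least $1-\exp(-2^{D-1})$ we therefore have $\sigma_n\leq2^i$, and then
$$nq_{\sigma_n}\geq2^{i+d-1}w^i\geq2^{-D-2},$$
since $1+1/\varphi=\varphi$. By Fatou's lemma, and since $D$ is arbitrary, $\limsup_n nq_{\sigma_n}>0$ almost surely. As $q_{\sigma_n}$ is non-increasing, $W=\infty$ almost surely, and Theorem \ref{thm:criterion} applies.
\end{proof}

For $w=1/3$ the mean waiting time is only $2$, and yet the estimator almost surely fails to converge to it.

\section{Comparison of Copula Models}\label{sec:models}

The discrete-time models in \cite{Sande} are increasing transformations of a stationary parent process, and the estimator is applied to the parent. Exceedance thresholds are preserved by such transformations, so we only consider the parents.

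\subsection{Gaussian Models}

A Gaussian AR1 process with coefficient $a\in(-1,1)$ has $\rho_n=|a|^n$. Since $1-\varphi^{-2}=\varphi^{-1}$, Theorem \ref{thm:gauss} gives
$$r(V)=\begin{cases}\varphi&|a|\leq1/\varphi,\\ 1/(1-a^2)&|a|>1/\varphi.\end{cases}$$
For the value $a=e^{-0.027}$ fitted to wind speeds in \cite{Sande}, this is about $19$. In contrast, all the Gaussian parents fitted there have non-negative correlations tending to zero, so they all have $r^+(V)=\varphi$. This includes the model whose correlations are not summable.

The two exponents can be infinitely far apart. If $V_t=(X_t+X_{t-1})/\sqrt2$ for a Gaussian white noise $X$, then $r^+(V)=\varphi$. The reciprocal of the spectral density is not integrable, so the Helson--Szeg\H{o} condition fails and $r(V)=\infty$.

\subsection{Student Models}

Here the strength of the correlation plays no role.

\begin{prop}
Let $V$ be the stationary Markov process for which $(V_0,V_1)$ has a bivariate $t$-distribution with $\nu\geq2$ degrees of freedom and any correlation parameter in $(-1,1)$. Then $r(V)=r^+(V)=\varphi$.
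\end{prop}

\begin{proof}
By \cite[Theorem 2.1]{CWY}, the process is absolutely regular at a geometric rate, hence rapidly mixing. Let $f_2$ and $f_1$ be the joint and marginal densities, and let $\omega(u)=(1+u^2)^{-1/2}$. Since $1+u^2+v^2\leq(1+u^2)(1+v^2)$,
$$f_2(u,v)\geq c(1+u^2+v^2)^{-(\nu+2)/2}\geq c\,f_1(u)\omega(u)\,f_1(v)\omega(v).$$
For $A\in\FF_{-\infty}^0$ and $B\in\FF_1^\infty$, the Markov property now gives
$$\PP(A\cap B)\geq c\,\E[\1_A\omega(V_0)]\,\E[\1_B\omega(V_1)].$$
From $\PP(\omega(V_0)<u)\leq Cu^\nu$ we get $\E[\1_A\omega(V_0)]\geq c\PP(A)^{1+1/\nu}$, and likewise for $B$. So \eqref{eq:reverse} holds with $\kappa=1+1/\nu<\varphi$, and we apply Theorems \ref{thm:upper} and \ref{thm:lower}.
\end{proof}

\begin{rem}
The numerical work in \cite{Sande} uses constant or periodic thresholds and is not affected by our counterexamples. Indeed, if all $\beta_s$ contain a fixed set of positive probability, then $\sup_k\Lambda_k<\infty$ almost surely. Lemma \ref{lem:envelope} with $\theta=0$ then shows that $\E[\tau]<\infty$ suffices, for every ergodic $V$.
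\end{rem}

\appendix
\section{Auxiliary Results and Proofs}\label{sec:proofs}

\subsection{The Contribution of the Loop}

The total waiting time added by looping is
$$R_T=\sum_{1\leq k\leq T:\ \tau_{T-k}\geq k}\Lambda_k.$$

\begin{lemm}\label{lem:seam}
Let $\E[\tau]<\infty$. Almost surely, $\widehat\EE_T\to\E[\tau]$ if and only if $R_T/T\to0$. For admissible thresholds, $\widehat\EE_T\to\E[\tau]$ in probability.
\end{lemm}

\begin{proof}
Put $\overline\EE_T=\frac1T\sum_{t=0}^{T-1}\min(\tau_t,T-t)$. Each summand is at most $\tau_t$, and at least $\min(\tau_t,K)$ when $t\leq T-K$. By the ergodic theorem, $\overline\EE_T\to\E[\tau]$ almost surely. If $R_T<T$, then $\widehat\EE_T=\overline\EE_T+R_T/T$, and otherwise $\widehat\EE_T\geq\overline\EE_T+1$. This proves the first claim.

Outside an event of probability at most $\sum_{k>K}q_k$ we have $R_T\leq\sum_{k\leq K,\,q_k>0}\Lambda_k$. So $\{R_T\}$ is tight, which proves the second claim.
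\end{proof}

The proof is unchanged if the value $\infty$ in the definition of $\widehat\tau_t(T)$ is replaced by the result of looping repeatedly. The critical exponents therefore do not depend on that convention.

\begin{lemm}\label{lem:envelope}
Let $\E[\tau]<\infty$. If $\Gamma=\sup_{k:\,q_k>0}q_k^\theta\Lambda_k$ is almost surely finite for some $\theta\in[0,1)$, then $\widehat\EE_T$ is strongly consistent.
\end{lemm}

\begin{proof}
The function $\psi(k)=q_k^{-\theta}$ is non-decreasing, and
$$\E[\psi(\tau)]=\sum_{k:\,q_k>0}(q_k-q_{k+1})q_k^{-\theta}\leq\int_0^1u^{-\theta}\,du<\infty.$$
Each term of $R_T$ satisfies $\Lambda_k\leq\Gamma\psi(\tau_{T-k})$. At most $K$ terms have $\tau_{T-k}\leq K$, and their sum is bounded in $T$. Applying the ergodic theorem to the others gives $\limsup_T R_T/T\leq\Gamma\,\E[\psi(\tau)\1(\tau>K)]$. Let $K\to\infty$ and use Lemma \ref{lem:seam}.
\end{proof}

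\subsection{Independent Data}

Note that $\sigma_n$ is non-decreasing in $n$ and $\FF_0^{n-1}$-measurable.

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
We first show that few clocks run at the same time. We use a factorisation over disjoint blocks, as is done for one-sided codings in \cite{CGT}. Let $L=\#\{k\geq1:\tau_{-k}\geq k\}$. For $0=k_0<k_1<\dots<k_d$, the event that $\tau_{-k_i}\geq k_i$ for all $i\geq1$ implies the independent events $\tau_{-k_i}\geq k_i-k_{i-1}$. Summing over the $k_i$ gives
$$\E\binom Ld\leq\Big(\sum_{k\geq1}q_k\Big)^d=\E[\tau]^d.$$
Hence $L$ has all moments. The variable $L_t=\#\{1\leq k\leq t/2:\tau_{t-k}\geq k\}$ is stochastically dominated by $L$ and is $\FF_{\lceil t/2\rceil}^{t-1}$-measurable.

\emph{Convergence on $\{W<\infty\}$.} Fix $\eps\in(0,1/2]$ and $w<\infty$. For $t,i\geq1$ put $n(t,i)=\lceil\eps t/i^2\rceil$, and let
$$G_t=\bigcup_{i\geq1}\big\{L_t\geq i-1,\ \tau_t\geq\sigma_{n(t,i)}\big\}.$$
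Let $W_n$ be the $n$th partial sum of $W$. For $n=n(t,i)\leq\lceil t/2\rceil$, the three objects $(\sigma_n,W_n)$, $L_t$ and $\tau_t$ depend on disjoint blocks of $V$. Therefore
$$\PP(G_t,\,W\leq w)\leq\sum_{i\geq1}\PP(L\geq i-1)\,\E\big[q_{\sigma_{n(t,i)}}\1(W_{n(t,i)}\leq w)\big].$$
For fixed $i$, each value of $n(t,i)$ is taken at most $2i^2/\eps$ times. Moreover, $\sum_nq_{\sigma_n}\1(W_n\leq w)\leq w$. It follows that
$$\sum_t\PP(G_t,\,W\leq w)\leq\frac{2w}\eps\sum_{i\geq1}i^2\,\PP(L\geq i-1)<\infty.$$
So, almost surely on $\{W<\infty\}$, only finitely many $G_t$ occur.

Let $t_1<t_2<\cdots$ be the times $0\leq t<T$ with $\tau_t\geq T-t$. Since $\tau_t/t\to0$ almost surely, they all exceed $T/2$ when $T$ is large, and then $L_{t_i}\geq i-1$. If $G_{t_i}$ does not occur, we get $T-t_i\leq\tau_{t_i}<\sigma_{n(t_i,i)}$, and hence $\Lambda_{T-t_i}<\eps T/i^2$. Thus $R_T\leq2\eps T$ for large $T$. As $\eps$ is arbitrary, $R_T/T\to0$ almost surely on $\{W<\infty\}$.

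\emph{Failure on $\{W=\infty\}$.} For $n=2^j$ let
$$H_j=\{\sigma_n\leq n,\text{ and }\tau_t\geq\sigma_n\text{ for some }n\leq t<2n\}\in\FF_0^{3n-1}.$$
On $H_j$, the sample size $T=t+\sigma_n$ satisfies $R_T\geq n>T/3$. For fixed $k$ let $Z=\#\{n\leq t<2n:\tau_t\geq k\}$. For $h\geq1$ we have $\PP(\tau_0\geq k,\tau_h\geq k)\leq q_{\min(h,k)}q_k$, so
$$\E[Z^2]\leq(1+2\E[\tau])nq_k+(nq_k)^2.$$
Hence $\PP(Z>0)\geq\E[Z]^2/\E[Z^2]\geq c\min(1,nq_k)$. As $Z$ is independent of $\FF_0^{n-1}$,
$$\PP(H_j\mid\FF_0^{n-1})\geq c\big(\min(1,nq_{\sigma_n})-nq_n\big).$$
By Cauchy condensation, the sum of the right side over $j$ diverges on $\{W=\infty\}$. L\'evy's lemma, applied separately to even and odd $j$, shows that infinitely many $H_j$ occur almost surely on this event. Lemma \ref{lem:seam} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:golden}]
(a) For any $K\geq1$ we have
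$$q_{\sigma_n}\leq q_K+\sum_{1\leq k<K}q_k\1(\Lambda_k\geq n).$$
By \eqref{eq:product}, $\E[q_{\sigma_n}]\leq q_K+(K-1)q_n$. The choice $K=\lceil n^{1/\varphi}\rceil$ gives
$$\E[W]\leq\sum_{n\geq1}\PP(\tau^\varphi\geq n)+\sum_{n\geq1}n^{1/\varphi}q_n
\leq\E[\tau^\varphi]+\E[\tau^{1+1/\varphi}]=2\E[\tau^\varphi],$$
and Theorem \ref{thm:criterion} applies.

(b) We may assume $g(n)\geq n$. Take rapidly increasing integers $1=x_0<x_1<\cdots$ such that $K_i=\lceil x_i^{1/\varphi}\rceil$ satisfies $2x_{i-1}\leq K_i\leq x_i/2$ for $i\geq1$. Let $\beta_s$ be empty except at the times $x_{i-1}$ and $K_i$. At these times choose the levels so that
$$\PP(\tau>x_{i-1})=\frac1{x_i},\qquad\PP(\tau>K_i)=\frac i{x_iK_i}.$$
If the $x_i$ grow fast enough, these numbers decrease, so the choice is possible. Since $K_i^\varphi\leq Cx_i$ and $x_iK_i\geq x_i^\varphi$, fast growth also gives
$$\E[g(\tau)]\leq g(1)+\sum_{i\geq1}\Big(\frac{g(K_i)}{x_i}+\frac{i\,g(x_i)}{x_iK_i}\Big)<\infty.$$
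For $x_{i-1}<k\leq K_i$, the events $\{V_{K_i-k}\notin\beta_{K_i}\}$ are independent, have probability $i/K_i$, and imply $\Lambda_k\geq x_i/2$. One of them occurs with probability at least $1-e^{-i/2}$. In that case $n=\lceil x_i/2\rceil$ satisfies $nq_{\sigma_n}\geq nq_{K_i}\geq1/2$. Almost surely this happens for all large $i$. Since $q_{\sigma_n}$ is non-increasing, $W=\infty$ almost surely.
\end{proof}

\subsection{Upper Bounds for Dependent Data}

If $\E[\tau^r]<\infty$, then $q_k\leq Ck^{-r}$. The indices with $q_k>0$ are partitioned by the intervals
$$I_j=\{k:2^{-j-1}<q_k\leq2^{-j}\}\subseteq[0,C2^{j/r}],\qquad j\geq0.$$

\begin{proof}[Proof of Proposition \ref{prop:positive}]
Letting $n\to\infty$ in \eqref{eq:positive} shows that the threshold is admissible. Choose $\theta<1$ with $r(\lambda r\theta-1)>1$. Then, for $q_k>0$,
$$\PP(\Lambda_k\geq q_k^{-\theta})\leq Cq_k^{\lambda r\theta-1}\leq Ck^{-r(\lambda r\theta-1)}.$$
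This is summable, so the Borel--Cantelli lemma and Lemma \ref{lem:envelope} apply.

If $\beta_{s+Y}\subseteq\beta_s$ for all $s$, then $\Lambda_{k+Y}\geq\Lambda_k$. The maximum of $\Lambda_k$ over $I_j$ is thus attained at one of the last $Y$ indices, and
$$\PP\Big(\max_{k\in I_j}\Lambda_k\geq2^{j\theta}\Big)\leq CY2^{j(1-\lambda r\theta)}.$$
We choose $\theta<1$ with $\lambda r\theta>1$ and conclude in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Consider an admissible threshold with $\E[\tau^r]<\infty$, where $r>\max\{\varphi,\kappa\}$. Choose $\theta<1$ with $r\theta>\max\{\kappa,1+1/r\}$. Then choose $\delta\in(0,\theta)$ and $\eta\in(0,1)$, in this order, such that
$$3\kappa'\delta\leq r\theta-\kappa,\qquad r\theta(1-\eta)>1+\frac1r,\qquad\frac{4\eta}{1-\eta}<\delta.$$
Put $x=2^j$, $m=\lceil x^\theta\rceil$ and $n=\lceil x^\delta\rceil$. We take $j$ large, so that $k+n<m$ for all $k\in I_j$. Define
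$$A_k=\{\tau\geq k\},\qquad B_k=\{V_s\notin\beta_s\text{ for }k\leq s<m\},\qquad h_k=\PP(B_k).$$
The events $A_k$ decrease, the events $B_k$ increase, and
$$\PP(A_k\cap B_k)=q_m\leq Cx^{-r\theta}.$$
By stationarity, $\PP(\Lambda_k\geq m)\leq h_k$. It suffices to prove
\begin{equation}\label{eq:goal}
\sum_{k\in I_j}h_k\leq Cx^{-c}.
\end{equation}
Indeed, the Borel--Cantelli lemma then gives $\Lambda_k\leq2q_k^{-\theta}$ for all but finitely many $k$ with $q_k>0$, and Lemma \ref{lem:envelope} applies. We divide $I_j$ into three classes.

\emph{First class: $h_k<1/x$.} These indices contribute at most $Cx^{1/r-1}$.

\emph{Second class: $h_k\geq1/x$, and at least one of}
\begin{equation}\label{eq:irregular}
k<n,\qquad q_k<(1-x^{-\delta})q_{k-n},\qquad h_k<(1-x^{-\delta})h_{k+n}
\end{equation}
\emph{holds.} Fix a residue class modulo $n$. If $d\geq1$ such indices in it satisfy the second inequality, the largest has $1/(2x)<q_k<(1-x^{-\delta})^d$. If $d$ of them satisfy the third, the smallest has $1/x\leq h_k<(1-x^{-\delta})^d$. In either case $d\leq x^\delta\log(2x)$. So the second class has at most $Cx^{2\delta}\log x$ elements. By \eqref{eq:reverse}, every $k\in I_j$ satisfies
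$$h_k^{\kappa'}\leq Cq_mq_k^{-\kappa}\leq Cx^{\kappa-r\theta},$$
and hence $h_k\leq Cx^{-3\delta}$. The class contributes at most $Cx^{-\delta}\log x$.

\emph{Third class: all other indices.} Put $z=q_{k-n}h_{k+n}$, so that $z\geq h_k/(2x)\geq1/(2x^2)$. We have
\begin{align*}
q_m\geq\PP(A_{k-n}\cap B_{k+n})&-\PP\big((A_{k-n}\setminus A_k)\cap B_{k+n}\big)\\
&-\PP\big(A_{k-n}\cap(B_{k+n}\setminus B_k)\big).
\end{align*}
Each term involves two events separated by at least $n$ time steps. The product of their probabilities is $z$ in the first term. It is at most $x^{-\delta}z$ in the other two, because \eqref{eq:irregular} fails. In the rapidly mixing case this gives, for large $x$,
$$q_m\geq z-2x^{-\delta}z-3\alpha(n)\geq z/2.$$
In the Gaussian case $\rho_n\leq\eta$ for large $x$, and \eqref{eq:nelson} and \eqref{eq:borell} give
$$q_m\geq z^{1/(1-\eta)}-2(x^{-\delta}z)^{1/(1+\eta)}.$$
The ratio of the second term to the first is $2\big(x^{-\delta}z^{-2\eta/(1-\eta)}\big)^{1/(1+\eta)}$. This tends to zero uniformly in $k$, by $z\geq1/(2x^2)$ and the choice of $\eta$.

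In both cases $q_m\geq z^{1/(1-\eta)}/2$, so $h_k\leq2xz\leq Cx^{1-r\theta(1-\eta)}$. The third class therefore contributes at most $Cx^{1/r+1-r\theta(1-\eta)}$. The exponent is negative, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Lower Bounds for Dependent Data}

If the correlations of a Gaussian process tend to zero, its spectral measure has no atoms, and so all its finite covariance matrices are invertible. We need to know when a given extreme pattern first appears. The next lemma is a variant of known results on the limit shape of Gaussian samples, see e.g.\ \cite{DP}.

\begin{lemm}\label{lem:cloud}
Let $V$ be Gaussian with correlations tending to zero. For a finite set $J\subset\Z$, let $X_t=(V_{t+u})_{u\in J}$ have covariance matrix $\Sigma$. Let $y\in\R^J$, $\gamma>y^\top\Sigma^{-1}y$ and $\eps>0$, and put $x=e^{M^2/2}$. Then
$$F=\min_{0\leq t<x^\gamma}|X_t-My|_\infty$$
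satisfies $\PP(F\leq\eps M)\to1$ as $M\to\infty$.
\end{lemm}

\begin{proof}
The events $E_t=\{|X_t-My|_\infty\leq1\}$ have probability $p=x^{-y^\top\Sigma^{-1}y+o(1)}$. Given $\eta>0$, choose $n$ such that \eqref{eq:nelson} applies to $X_0$ and $X_t$ for all $t\geq n$. Let $m$ be the number of multiples of $n$ in $[0,x^\gamma)$, so that $mp\geq1$ for large $M$. The second moment method along these multiples gives
$$\PP(F\leq1)\geq\frac{(mp)^2}{mp+m^2p^{2/(1+\eta)}}\geq\frac{p^{2\eta}}2.$$
As $\eta$ is arbitrary, $\PP(F\leq1)\geq e^{-o(M^2)}$. Each $V_t$ has variance one, so $F$ is a $1$-Lipschitz function of a standard Gaussian vector. Concentration below the median shows that the median of $F$ is $o(M)$. Concentration above the median then proves the claim.
\end{proof}

We build a bad threshold in stages. There are two settings.
\begin{itemize}
\item[(I)] $V$ is as in Theorem \ref{thm:lower}, $1\leq r<\varphi$, and each $\beta_u$ is empty or of the form $(b,\infty)$.
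\item[(II)] $V$ is Gaussian with correlations tending to zero, $1\leq r<1/(1-\rho^2)$, and each $\beta_u$ is empty or an open half-line.
\end{itemize}

\begin{lemm}\label{lem:stage}
In either setting, let $\beta_0,\dots,\beta_{s-1}$ be given with $q_s>0$, and let $\eps>0$. There are $s'>s$ and sets $\beta_s,\dots,\beta_{s'-1}$ such that $q_{s'}>0$ and the following hold.
\begin{enumerate}
\item[(i)] $\sum_{s<n\leq s'}n^{r-1}q_n\leq\eps$.
\item[(ii)] $\PP(V_0\notin\beta_u)\leq\eps$ for some $s\leq u<s'$.
\item[(iii)] With probability at least $1-\eps$, there are $t\geq0$ and $j>s$ with
$$t+2j\leq s',\qquad\tau_t\geq j,\qquad\Lambda_j\geq t+j.$$
\end{enumerate}
None of these statements depends on the sets $\beta_u$ with $u\geq s'$.
\end{lemm}

\begin{proof}
Let $\delta>0$ be small, let $x=e^{M^2/2}$ tend to infinity, and put $s'=\lceil x^{1+2\delta}\rceil$. Every new set that is not specified below is empty.

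\emph{Step 1: a rare long wait.} We find $k>s$, not depending on $x$, and sets $\beta_s,\dots,\beta_{k-1}$ such that, for large $x$,
\begin{equation}\label{eq:first}
\sum_{s<n\leq k}n^{r-1}q_n\leq\frac\eps2,\qquad q_k\leq\frac1x,
\end{equation}
and such that
\begin{equation}\label{eq:appears}
\PP\big(\tau_t\geq k\text{ for some }0\leq t<x^{1+\delta}\big)\to1.
\end{equation}

In the rapidly mixing case of setting (I), take $k=s+1$. By continuity of the marginal we can choose the level of $\beta_s$ so that $q_k=1/x$. Consider the $m\sim x^{1+\delta/2}$ multiples $t$ of $\lceil x^{\delta/2}\rceil$ in $[0,x^{1+\delta})$. The probability that $\tau_t<k$ for all of them is at most
$$(1-1/x)^m+m\,\alpha\big(\lceil x^{\delta/2}\rceil-s\big)\to0.$$

In the Gaussian case, let $\xi=\sum_{i=-\ell}^{-1}a_iV_i$ be a fixed combination of variance one, to be specified in Steps 2 and 3. Write $a_i=e_i|a_i|$ with $e_i=\pm1$, and put $g_i=\E[V_i\xi]$. For $k>s+\ell$ and a level $M_0$, set
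$$\beta_s=(-M_0,\infty),\qquad\beta_{k+i}=\{v:e_i(v-Mg_i)<0\},\quad-\ell\leq i\leq-1.$$
Since $\sum_ia_ig_i=1$, the event $\tau\geq k$ implies $\sum_ia_iV_{k+i}\geq M$. Hence $q_k\leq1/x$.

Let $J=\{0,\dots,s\}\cup\{k-\ell,\dots,k-1\}$. Let $y^0\in\R^J$ equal $0$ on the first block and $(g_i)$ on the second. As $k\to\infty$ the covariance matrix $\Sigma$ tends to an invertible block diagonal matrix, so $(y^0)^\top\Sigma^{-1}y^0\to\E[\xi^2]=1$. Fix $k$ so that this quantity is less than $1+\delta$. Then fix $M_0$ with $k^r\PP(V_0\leq-M_0)\leq\eps/2$, which gives \eqref{eq:first}.

Form $y$ by moving each coordinate $y^0_u$ by $2\eps'$ in a direction in which the complement of $\beta_u$ is unbounded. For small $\eps'>0$ we still have $y^\top\Sigma^{-1}y<1+\delta$. For large $M$, the inequality $|X_t-My|_\infty\leq\eps'M$ implies $\tau_t\geq k$. So \eqref{eq:appears} follows from Lemma \ref{lem:cloud}.

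\emph{Step 2: completion in setting (I).} In the Gaussian case we use $\xi=-V_{-1}$, so that $\beta_{k-1}=(-M,\infty)$. Put $K=\lceil x^{1/\varphi}\rceil$ and $\beta_{k+K}=(b,\infty)$, where $\PP(V_0\leq b)=K^{\delta-1}$. This gives (ii) for large $x$.

For $k<n\leq k+K$ we have $q_n\leq1/x$. For $k+K<n\leq s'$ we use rapid mixing, or \eqref{eq:nelson} for the pair $V_{k-1},V_{k+K}$, to get
$$0<q_n\leq x^{-1+o(1)}K^{\delta-1}\leq x^{-\varphi+\delta}.$$
Positivity follows from $q_n\geq x^{-1}K^{\delta-1}-\alpha(K)$ in the first case, and from non-degeneracy in the second. Therefore
$$\sum_{k<n\leq s'}n^{r-1}q_n\leq C\big(x^{r/\varphi-1}+x^{r(1+2\delta)-\varphi+\delta}\big).$$
If $\delta$ is small in terms of $r$, this tends to zero, and (i) follows.

With probability tending to one, $V_u\leq b$ for some $0\leq u<K$. Under rapid mixing this follows as in Step 1, using multiples of $\lceil K^{\delta/2}\rceil$. In the Gaussian case it follows from Lemma \ref{lem:cloud} with $J=\{0\}$, since $e^{b^2/2}=K^{1-\delta+o(1)}$. Take such a $u$, take $t$ from \eqref{eq:appears}, and put $j=k+K-u$. Then $\tau_t\geq k+K\geq j$. The only non-empty set among $\beta_j,\dots,\beta_{s'-1}$ is $\beta_{k+K}$, and $\Lambda_j$ tests it against $V_u$. Hence $\Lambda_j\geq s'-j\geq t+j$ for large $x$, which is (iii).

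\emph{Step 3: completion in setting (II).} By the definition of $\rho$, we can choose $\ell$, $\xi$ and $\zeta=\sum_{i=0}^{\ell-1}a_iV_i$ such that $\xi$ and $\zeta$ have variance one and correlation $\rho'\in(0,1)$, with
$$r<\kappa:=\frac1{1-\rho'^2}.$$
Take $\delta$ with $r(1+2\delta)<\kappa$ and carry out Step 1. Then (ii) holds with $u=s$. Write again $a_i=e_i|a_i|$, and set
$$\beta_{k+i}=\{v:e_iv>\sqrt M\},\qquad0\leq i<\ell.$$
On $\{\tau\geq k+\ell\}$, the variable $\xi-\rho'\zeta$, shifted in time by $k$, is at least $M-C\sqrt M$. Its variance is $1-\rho'^2$. So $0<q_n\leq x^{-\kappa+o(1)}$ for $k+\ell\leq n\leq s'$, and
$$\sum_{k<n\leq s'}n^{r-1}q_n\leq Cx^{-1}+x^{r(1+2\delta)-\kappa+o(1)}\to0.$$
This gives (i). With probability tending to one, $|V_i|\leq\sqrt M$ for all $0\leq i<\ell$, and then $\Lambda_k\geq s'-k$. Together with \eqref{eq:appears}, this gives (iii) with $j=k$.
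\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
In either setting, start from $s=0$ and apply Lemma \ref{lem:stage} repeatedly with $\eps=2^{-i}$, $i\geq1$. By (i), the resulting threshold has $\E[\tau^r]<\infty$. It is admissible by (ii), because $\PP(\Lambda_k=\infty)\leq\PP(V_0\notin\beta_u)$ for all $u\geq k$.

By the Borel--Cantelli lemma, the event in (iii) almost surely occurs at all but finitely many stages. Each occurrence gives a sample size $T=t+j>s$ with $R_T\geq\Lambda_j\geq T$. By Lemma \ref{lem:seam}, $\widehat\EE_T\not\to\E[\tau]$ almost surely. Setting (I) now gives $r^+(V)\geq\varphi$, and setting (II) gives $r(V)\geq1/(1-\rho^2)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Borell} C. Borell, Positivity improving operators and hypercontractivity, \emph{Math. Z.} 180 (1982), 225--234.

\bibitem{BKP} R. Brice\~no, Z. Kosloff and N. Paviato, Central limit theorems for finitary factors of iid processes, arXiv:2609.35332.

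\bibitem{CGT} J.-R. Chazottes, S. Gallo and D. Takahashi, Finitary coding and Gaussian concentration for random fields, arXiv:2602.14618.

\bibitem{CDP} W.-K. Chen, N. Dafnis and G. Paouris, Improved H\"older and reverse H\"older inequalities for Gaussian random vectors, \emph{Adv. Math.} 280 (2015), 643--689.

\bibitem{CWY} X. Chen, W. B. Wu and Y. Yi, Efficient estimation of copula-based semiparametric Markov models, \emph{Ann. Statist.} 37 (2009), 4214--4253.

\bibitem{DP} Yu. Davydov and V. Paulauskas, More on the convergence of Gaussian convex hulls, \emph{Zap. Nauchn. Sem. POMI} 510 (2022), 87--97.

\bibitem{Durrett} R. Durrett, \emph{Probability: Theory and Examples}, 5th ed., Cambridge University Press, 2019.

\bibitem{Erdos} P. Erd\H{o}s, On a theorem of Hsu and Robbins, \emph{Ann. Math. Statist.} 20 (1949), 286--291.

\bibitem{HS} H. Helson and G. Szeg\H{o}, A problem in prediction theory, \emph{Ann. Mat. Pura Appl.} 51 (1960), 107--138.

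\bibitem{HKKP} M. Holland, M. Kirsebom, P. Kunde and T. Persson, Dichotomy results for eventually always hitting time statistics and almost sure growth of extremes, arXiv:2109.06314.

\bibitem{HR} P. L. Hsu and H. Robbins, Complete convergence and the law of large numbers, \emph{Proc. Nat. Acad. Sci. U.S.A.} 33 (1947), 25--31.

\bibitem{KR} A. N. Kolmogorov and Yu. A. Rozanov, On strong mixing conditions for stationary Gaussian processes, \emph{Theory Probab. Appl.} 5 (1960), 204--208.

\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}, Springer, 1991.

\bibitem{Nelson} E. Nelson, The free Markoff field, \emph{J. Funct. Anal.} 12 (1973), 211--227.

\bibitem{PR} D. N. Politis and J. P. Romano, A circular block-resampling procedure for stationary data, in \emph{Exploring the Limits of Bootstrap}, Wiley, 1992, 263--270.

\bibitem{Sande} \AA. H. Sande, Ergodic estimation and model assessment for dynamic exceedance times, arXiv:2406.11347.

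\end{thebibliography}

\end{document}
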